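# Inferring Regulators in Time Delay Boolean Networks from One Time Series by Randomizing a Global Response Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chueh and Lu showed that a time delay Boolean network with $n$ genes and indegree at most $K$ is determined by $O(\log n)$ transitions. Their theorem assumes independent uniform inputs and error-free measurement of every gene, and their algorithm takes $O(n^{K+1}\log n)$ time. We study a single time series in which entries are misclassified with an unknown probability bounded away from $1/2$ and some genes are unmeasured. We assume that the probability with which delayed genes respond is redrawn independently at each step, from a known distribution with at least $K+2$ values, and is recorded. For fixed $K$, our algorithm uses $O(\log n)$ time points and $O(n^2\log n)$ operations. With high probability it reports no false edge, whatever the rules, the feedback and the unmeasured genes. For each target whose regulators are all measured and delayed, it finds every edge that is able to affect the target at a fixed positive fraction of the steps. For a constant response probability $s\le 1/2$, with all genes measured and a known error rate, we recover such edges into delayed targets in time $n^{O(1+sK)}$. Under the sparse noisy parity conjecture, this exponent has the right order. Under the same conjecture, an exponent independent of $K$ requires $\Omega(K)$ distinct rates when the rates lie in $[1/2,1)$.

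## Introduction

The purpose of gene network inference is to learn which genes control which. Boolean networks [1] make this question precise, and Akutsu et al. [2] proved that $O(\log n)$ random transitions determine a network of bounded indegree. Building on the prerequisite relation of Li and Lu [3], Chueh and Lu [4] allowed a gene to respond late and extended the logarithmic bound to this model. They named inference from time series as the next task.

Three obstacles stand in the way. First, the inputs in a time series are produced by the network itself. They are correlated, and the process may never mix. Second, an unmeasured gene can make one measured gene an excellent predictor of another that it does not regulate. Third, searching all sets of $K$ regulators is too slow for a genome. The standard faster algorithms for a single rule under uniform inputs take about $n^{0.6K}$ operations, or $n^{0.8K}$ with noise [5,6]. With noise, an exponent proportional to $K$ is conjectured to be necessary.

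Several kinds of data are known to avoid the third obstacle. The closest work is that of Arpe and Mossel [7], who learn a function of $K$ variables in polynomial time from $K$ product distributions with different biases. Independence of the inputs is central there, because it makes every variable correlated with the output relevant. Random perturbation of the individual biases also helps, for product distributions [8] and for Markov random fields [9]. Gaitonde et al. [10] recover a bounded-degree Markov random field in nearly quadratic time from exactly observed single-site updates of its Glauber dynamics, and they allow unobserved sites. For the second obstacle, Joly-Smith et al. [11] detect causal effects from expression noise by adding a passive reporter of the suspected cause.

We show that one untargeted manipulation addresses all three obstacles in a time delay Boolean network. The experimenter randomizes a single number, the response probability shared by all delayed genes. It may range over any short interval, such as $[0.49,0.51]$ or $[0.99,1]$.

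The reason is as follows. Suppose that genes respond with probability $q$, and consider an outcome of a rule that is impossible when all its regulators rest. Given that outcome, some regulator is active with probability at least $1/K$. A delayed gene that is not a regulator is still active with probability at most $q$, however strongly it is confounded with the target. For $q<1/K$, a pairwise count therefore certifies a cause. The network need not be run at such a low rate. Its one-step probabilities are polynomials in $q$, so they can be extrapolated from the rates actually used.

Our test is an inequality that survives confounding, in the spirit of Pearl's instrumental inequality [12]. Extrapolation in a noise level is familiar from [13]. As in [7], the proof that the test has power uses differentiation in the rate, an idea that goes back to Russo's formula [14].

### Time Delay Boolean Network with a Varying Rate

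Each gene $i$ has a Boolean rule $F_i$. Its *regulators* are the set $J_i$ of genes on which $F_i$ depends, and $|J_i|\le K$, where $K\ge1$. We call $j\to i$ an *edge* if $j\in J_i$.

The initial state $X(0)$ is arbitrary. The rates $s_1,s_2,\ldots$ are drawn from a known law $\mu$ on $[0,1]$, each independently of the past. Given the past and $s_t$, genes are updated independently, and there are two types.

- An *immediate* gene takes the value $X_i(t)=F_i(X(t-1))$.
- A *delayed* gene has a rest state $r_i\in\{0,1\}$. It takes the value $F_i(X(t-1))$ with probability $s_t$, and the value $r_i$ otherwise.

In the notation of [4], the first type is the similarity $F_i\sim v_i$. The second is the prerequisite $F_i\prec v_i$ if $r_i=0$, and $\bar F_i\prec\bar v_i$ if $r_i=1$. The analysis in [4] uses $s_t=1/2$.

Only $n$ of the genes are measured. For $1\le t\le T+1$ we observe $s_t$ and the values $X_i^*(t)$ of these genes, each flipped independently with an unknown probability $p\le p_0<1/2$. We know $K$ and $p_0$, but not the types or the rest states. Put $\rho_0=1-2p_0$.

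### What a Time Series Can Reveal

A delayed gene $j$ is *active* at time $t$ if $X_j(t)\ne r_j$. It is *enabled* at time $t$ if $F_j(X(t-1))\ne r_j$. Let $\theta_j(t)$ be the indicator of being enabled, and let $\bar\theta_j$ be its average over $1\le t\le T$. The possible successors of $X(t-1)$ form a subcube $\Gamma_t$, whose free coordinates are the enabled genes.

The *exposure* of an edge $j\to i$ is the fraction of times $1\le t\le T$ at which $\Gamma_t$ contains two states that differ only at $j$ and have different values of $F_i$. The *discrepancy* of a proposed rule $G$ for gene $i$ is the fraction of these times at which $G\ne F_i$ somewhere on $\Gamma_t$.

Some exposure is needed. If an edge from a delayed gene $j$ has exposure zero, then freezing $x_j=r_j$ in $F_i$ produces the same series from the same $X(1)$ and the same random choices. Edges from immediate genes always have exposure zero. They cannot be identified in general, because two immediate genes with the same rule have identical series.

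## Methods

### Identification Algorithm

Fix an integer $u\ge0$, the number of immediate regulators allowed for a target that we wish to reconstruct. The main case is $u=0$. Put $D=K+u+1$.

Let $\Pr_{t,q}$ be the law that $X(t)$ would have, given the actual $X(t-1)$, if the rate were $q$. It is a product law under which a delayed gene $j$ is active with probability $\theta_j(t)q$. For a target $i$, a set $C$ of measured genes, $a\in\{0,1\}^C$ and $b\in\{0,1\}$, define

$$P_{C,a,b}(q)=\frac1T\sum_{t=1}^T\Pr\nolimits_{t,q}\big(x_C=a,\ F_i(x)=b\big).$$

This is a polynomial of degree at most $|C\cup J_i|$. It depends on the realized series.

Let $C=U\cup A$, where $A$ consists of delayed genes and is disjoint from $U$. Let $\alpha$ be the number of genes of $A$ that are active in $a$. For a delayed gene $j\notin C$, put

$$H(q)=q^{-\alpha}P_{C,a,b}(q),\qquad L_j(q)=q^{-\alpha-1}P_{C\cup\{j\},(a,1-r_j),b}(q).$$

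Each active gene contributes a factor $q$, so $H$ and $L_j$ are polynomials. The *score* of $j$ is

$$\sigma_j=\int_0^{1/2}e^{-Kq}\big(L_j(q)-H(q)\big)\,dq. \tag{1}$$

Given $0<\varepsilon<1$, put $\eta=\varepsilon16^{-D}$. The next subsection supplies a list of *candidate* genes, their rest states, and estimates $\hat P$ of the polynomials. We compute $\hat\sigma_j$ from (1), discarding any negative powers of $q$.

For each measured target $i$ and each set $U$ of at most $u$ measured genes, do the following.

1. Set $A=\emptyset$.
2. While $|A|<K$, look for a candidate $j\notin U\cup A$ and values $a,b$ with $\hat\sigma_j>2\eta$. If there is one, report $j\to i$ and add $j$ to $A$. Otherwise stop.
3. With $C=U\cup A$, let $G(a)$ be a value $b$ maximizing $\hat P_{C,a,b}(1/2)$. Record the estimated loss $\sum_a\hat P_{C,a,1-G(a)}(1/2)$.

The returned rule $\hat F_i$ is the rule $G$ with the least estimated loss over all $U$.

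### Estimation from a Noisy Series

Assume that $\mu$ has at least $D+1$ support points. Then $1,s,\ldots,s^D$ are linearly independent in $L^2(\mu)$, so there are polynomials $w_0,\ldots,w_D$ with

$$E_\mu[w_k(s)s^l]=\mathbf 1\{k=l\},\qquad 0\le k,l\le D. \tag{2}$$

Let $\Lambda\ge1$ bound all $|w_k|$ on the support of $\mu$.

For example, let $\mu$ be uniform on $D+1$ equally spaced points spanning an interval of length $h$. At each point, $w_k$ equals $D+1$ times the $k$th coefficient of that point's Lagrange polynomial. The numerator of this polynomial has coefficients of size at most $2^D$, and its denominator has size at least $(h/D)^DD!/2^D$. Hence we may take $\Lambda=(D+1)(4e/h)^D$.

Put

$$W=2\Lambda^2\rho_0^{-D-1},\qquad \zeta=\frac{\eta\rho_0}{2(D+1)W}.$$

For $k=0,1$, compute $\hat c_{j,k}=T^{-1}\sum_{t=1}^Tw_k(s_t)X_j^*(t)$. Call $j$ a candidate if $|\hat c_{j,1}|>\zeta$. Assign it rest state $0$ if $\hat c_{j,1}>0$, and rest state $1$ otherwise. For the first candidate, let $\hat p$ be $\hat c_{j,0}$ or $1-\hat c_{j,0}$ respectively, clipped to $[0,p_0]$. If there is no candidate, put $\hat p=0$.

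Let $\psi_p(y,c)=(\mathbf 1\{y=c\}-p)/(1-2p)$ be the usual unbiased correction for misclassification. For $0\le k\le D$, put

$$V_t(p)=w_k(s_t)\,(w_0+w_1)(s_{t+1})\,\psi_p(X_i^*(t+1),b)\prod_{l\in C}\psi_p(X_l^*(t),a_l). \tag{3}$$

The $k$th coefficient of $\hat P_{C,a,b}$ is $T^{-1}\sum_{t=1}^TV_t(\hat p)$.

## Results and Discussion

### Theoretical Results

The first proposition shows that a positive score certifies an edge. The second shows that the scores can all be small only when the regulators already found explain the target.

**Proposition 1.** *If $j$ is delayed and $j\notin J_i\cup C$, then $\sigma_j\le0$ for all $a$ and $b$.*

(Proof) The event $\{x_C=a,\ F_i(x)=b\}$ does not involve $x_j$, and $\Pr_{t,q}$ is a product law. The contribution of time $t$ to $L_j(q)$ is therefore $\theta_j(t)$ times its contribution to $H(q)$. The latter is nonnegative and $\theta_j(t)\le1$, so $L_j\le H$ on $[0,1]$. ∎

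**Proposition 2.** *Suppose that the genes in $U$ are immediate and those in $B=J_i\setminus C$ are delayed. Let $F^C$ be $F_i$ with all genes of $B$ frozen at rest. For any $a$, and for $b=1-F^C(a)$, we have $H(0)=0$ and*

$$\sum_{j\in B}\sigma_j\ge e^{-K/2}H(1/2).$$

(Proof) Split the event $\{x_C=a,\ F_i(x)=b\}$ according to the set $Z\subseteq B$ of active genes. This gives

$$H(q)=\sum_{Z\subseteq B}q^{|Z|}h_Z(q),\qquad L_j(q)=\sum_{Z\ni j}q^{|Z|-1}h_Z(q).$$

Here $h_Z$ is an average over $t$ of terms, each of which is a nonnegative constant times a product of factors $1-\theta_l(t)q$. Thus $h_Z$ is nonnegative and nonincreasing on $[0,1]$. By the choice of $b$, we have $h_\emptyset=0$, and so $H(0)=0$. Differentiation gives

$$H'(q)\le\sum_Z|Z|q^{|Z|-1}h_Z(q)=\sum_{j\in B}L_j(q).$$

Since $H\ge0$ and $|B|\le K$, it follows that

$$\big(e^{-Kq}H(q)\big)'\le e^{-Kq}\sum_{j\in B}\big(L_j(q)-H(q)\big).$$

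Integrating from $0$ to $1/2$ proves the claim. ∎

Next we bound the estimation error. No stationarity or mixing is needed. For $0<\delta<1$, put

$$T_0=32W^2\zeta^{-2}\ln\frac{4(4n)^{D+2}}{\delta}=\Lambda^8(2/\rho_0)^{O(D)}\varepsilon^{-2}\log\frac{2n}\delta .$$

**Proposition 3.** *If $T\ge T_0$, the following hold with probability at least $1-\delta$.*

*(a) Every candidate is delayed and is assigned its correct rest state. Every other measured delayed gene has $\bar\theta_j\le\eta$.*

*(b) If there is a candidate, then every coefficient of every $\hat P_{C,a,b}$ with $|C\cup J_i|\le D$ has error at most $\eta$.*

(Proof) Let $\mathcal F_t$ contain all states, rates and measurements up to time $t$. Given $\mathcal F_t$ and $s_{t+1}=s$, the mean of $\psi_p(X_i^*(t+1),b)$ is the probability that $X_i(t+1)=b$. For either type of gene, this is an affine function of $s$ whose value at $s=1$ is $\mathbf 1\{F_i(X(t))=b\}$. By (2), the weight $w_0+w_1$ extracts that value.

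Now average over the measurement errors at time $t$, then over $X(t)$, and finally over $s_t$. By (2) again, $E[V_t(p)\mid\mathcal F_{t-1}]$ is the $k$th coefficient of $\Pr_{t,q}(x_C=a,F_i(x)=b)$.

The variable $V_t(p)$ is $\mathcal F_{t+1}$-measurable and has size at most $W$. Hence the differences $V_t(p)-E[V_t(p)\mid\mathcal F_{t-1}]$ form one martingale difference sequence for even $t$ and another for odd $t$, both bounded by $2W$. By Azuma's inequality, their average over all $t$ exceeds $\zeta$ in size with probability at most $4\exp(-T\zeta^2/(32W^2))$. The same bound applies to the statistics $\hat c_{j,k}$. There are at most $(4n)^{D+2}$ statistics, so with probability at least $1-\delta$ all these errors are at most $\zeta$.

The statistics $\hat c_{j,0}$ and $\hat c_{j,1}$ estimate the coefficients of the time-averaged probability that $X_j^*=1$ at rate $q$. For an immediate gene this probability is constant in $q$. For a delayed gene it equals

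$$p+(1-2p)\bar\theta_jq\quad\text{if }r_j=0,\qquad 1-p-(1-2p)\bar\theta_jq\quad\text{if }r_j=1.$$

A candidate therefore has a nonzero slope of the estimated sign. A delayed noncandidate has $\bar\theta_j\le2\zeta/\rho_0\le\eta$. This proves (a), and it shows that $|\hat p-p|\le\zeta$ when there is a candidate.

On $[0,p_0]$ we have $|\psi_p|\le\rho_0^{-1}$ and $|\partial_p\psi_p|\le\rho_0^{-2}$. Replacing $p$ by $\hat p$ thus changes $V_t$ by at most $(D+1)W\zeta/\rho_0=\eta/2$. Since $\zeta\le\eta/2$, part (b) follows. ∎

We can now prove the main theorem.

**Theorem 1.** *Suppose that $\mu$ has at least $K+u+2$ support points and that $T\ge T_0$. The algorithm uses $2^{O(K+u)}n^{u+2}T$ arithmetic operations. For every network of indegree at most $K$, every set of $n$ measured genes and every initial state, the following hold together with probability at least $1-\delta$.*

*(i) Every reported edge is a true edge.*

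*(ii) Let $i$ be a measured gene whose regulators are all measured, with at most $u$ of them immediate. Then every edge into $i$ of exposure at least $\varepsilon$ is reported.*

*(iii) For every such $i$, the rule $\hat F_i$ has discrepancy less than $\varepsilon$, provided some measured delayed gene has $\bar\theta_j\ge\varepsilon$.*

(Proof) There are $n$ targets and at most $(n+1)^u$ sets $U$. Each run has at most $K+1$ rounds, and each round computes at most $2^{O(D)}n$ averages of length $T$. This gives the operation count.

Work on the event of Proposition 3. The exposure of an edge from a delayed gene $j$ is at most $\bar\theta_j$. If there is no candidate, all three assertions are therefore vacuous. So assume that there is one.

Suppose inductively that $A\subseteq J_i$. Then $|C\cup\{j\}\cup J_i|\le D$, so all coefficients in use have error at most $\eta$. Since $\sum_{k\ge0}\int_0^{1/2}q^k\,dq\le1$, we have $|\hat\sigma_j-\sigma_j|\le2\eta$. An accepted gene thus has $\sigma_j>0$, and it belongs to $J_i$ by Proposition 1. This completes the induction and proves (i).

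For a rule $G$, put

$$\operatorname{loss}(G)=\frac1T\sum_t\Pr\nolimits_{t,1/2}(G\ne F_i).$$

The law $\Pr_{t,1/2}$ is uniform on $\Gamma_t$. Hence, if $G$ and $F_i$ together depend on at most $D-1$ genes,

$$\operatorname{discrepancy}(G)\le2^{D-1}\operatorname{loss}(G). \tag{4}$$

Let $i$ be as in (ii). Consider the end of the run in which $U$ is its set of immediate regulators, and put $B=J_i\setminus C$. If $|A|=K$, then $B$ is empty. Otherwise every candidate in $B$ has $\sigma_j\le4\eta$ for all $a,b$. A noncandidate in $B$ has $L_j\le\bar\theta_j\le\eta$, so it satisfies the same bound. Proposition 2, summed over the at most $2^K$ patterns $a$, gives

$$\operatorname{loss}(F^C)\le2^K\cdot4Ke^{K/2}\eta\le8^D\eta/4.$$

By (4), the discrepancy of $F^C$ is less than $\varepsilon$. The rule $F^C$ ignores every $j\in B$. Whenever such an edge $j\to i$ is exposed, $F^C$ must therefore differ from $F_i$ somewhere on $\Gamma_t$. So these edges have exposure less than $\varepsilon$. Edges from $U$ have exposure zero, and edges from $A$ were reported. This proves (ii).

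In every run, each value $\hat P_{C,a,b}(1/2)$ has error at most $2\eta$. Each estimated loss thus has error at most $2^D\eta$. Consequently

$$\operatorname{loss}(\hat F_i)\le\operatorname{loss}(F^C)+2^{D+1}\eta\le8^D\eta .$$

By (i), the rule $\hat F_i$ uses at most $u$ genes outside $J_i$. So (4) applies and proves (iii). ∎

With $u=0$ and the other parameters fixed, this gives $O(\log n)$ time points and $O(n^2\log n)$ operations. With equally spaced rates in a fixed interval, both constants are $2^{O(K)}$. The algorithm therefore remains polynomial for $K=O(\log n)$.

The order $\log n$ is necessary, by the counting argument of [2,4]. Let half of the genes be always enabled, and let each remaining gene copy one of them. There are $(n/2)^{n/2}$ such networks, and every edge has exposure one. Given the rates, there are only $2^{n(T+1)}$ possible data sets.

For a large class of networks, the exposure condition holds automatically. The class includes all networks of repressors with nonconstant rules, and it restricts only one entry of each truth table.

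**Corollary 1.** *Suppose that all genes are measured and delayed, and that each gene is enabled after any step at which all its regulators rest. Let $\mu$ have at least $K+2$ support points. Put $\kappa=E_\mu(1-s)^{K^2+K}$, $\varepsilon=\kappa/2$ and $u=0$. If $T\ge T_0$, then from any initial state the algorithm returns every edge, rule and rest state exactly, with probability at least $1-2\delta$.*

(Proof) Fix $i$. At each step, given the past, the regulators of $i$ and all their regulators rest with probability at least $\kappa$. At the following step, $i$ and all its regulators are enabled. By Azuma's inequality, this happens at $\varepsilon T$ or more steps, except with probability $\exp(-\kappa^2T/32)\le\delta/n$.

At such a step, $\Gamma_t$ contains every pattern on $J_i$. Thus all edges into $i$ have exposure at least $\varepsilon$, and every incorrect rule on $J_i$ has discrepancy at least $\varepsilon$. Also, $i$ is a candidate. Apply Theorem 1 and Proposition 3(a). ∎

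When all genes are measured and delayed, they need not share the same response probability or error rate.

**Theorem 2.** *Suppose that all genes are measured and delayed, and that $\mu$ has at least $K+2$ support points. Let gene $j$ respond with probability $\beta_js_t$ and be misclassified with probability $p_j$. The values $\beta_j\in[\beta_0,1]$ and $p_j\le p_0$ are unknown, and $\beta_0>0$ is known. Then a modified algorithm attains (i)–(iii) with probability at least $1-\delta$, using $T=O(\varepsilon^{-4}\log(2n/\delta))$ time points and $O(n^2T)$ operations. The constants depend only on $K,\Lambda,\beta_0$ and $p_0$.*

(Proof) Take $u=0$ and $\eta=c\varepsilon^2$ for a small constant $c$. Now let $\theta_j(t)$ equal $\beta_j$ when $j$ is enabled, and $0$ otherwise. Propositions 1 and 2 used only $0\le\theta_j(t)\le1$, so they still hold.

The intercept estimated by $\hat c_{j,0}$ is $p_j$ if $r_j=0$, and $1-p_j$ if $r_j=1$. It therefore determines $r_j$, and it determines $p_j$ to within $\zeta$. Treat all genes as candidates, and use each gene's own error rate in (3).

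Fix $A\subseteq J_i$ and a pattern $a$. Write $H^+,L_j^+$ for the polynomials with $b=1-r_i$, and $H^-,L_j^-$ for those with $b=r_i$. Use (3) once with $b=1-r_i$ and once summed over $b$. By the proof of Proposition 3, this estimates the coefficients of

$$Q=\beta_iH^+,\quad Q_j=\beta_iL_j^+,\quad N=H^++H^-,\quad N_j=L_j^++L_j^-$$

to within $O(\eta)$. The coefficients themselves are $O(1)$.

Let $H,L_j,\sigma_j$ refer to $b=1-F^A(a)$. Since $H(0)=0$, we have $Q(0)=0$ if $F^A(a)=r_i$, and $Q(0)=\beta_iN(0)$ otherwise. In either case,

$$N(0)Q-Q(0)N=\pm\beta_iN(0)H,\qquad N(0)Q_j-Q(0)N_j=\pm\beta_iN(0)L_j .$$

Integrate both left sides against $e^{-Kq}$ on $[0,1/2]$, take absolute values, and subtract. This estimates $\beta_iN(0)\sigma_j$ to within $c_1\eta$ for a constant $c_1$. Accept $j$ when the estimate exceeds $c_1\eta$. By Proposition 1, only regulators are accepted.

At termination, Proposition 2 gives $N(0)H(1/2)=O(\eta)$. The polynomial $N$ is nonincreasing on $[0,1]$, so $H(1/2)\le N(0)$. Hence $H(1/2)=O(\sqrt\eta)$ for every $a$, and $\operatorname{loss}(F^A)=O(\sqrt\eta)$.

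Set $\hat F_i(a)=1-r_i$ if $\hat Q(0)>\beta_0\hat N(0)/2$, and $\hat F_i(a)=r_i$ otherwise. This agrees with $F^A(a)$ unless $N(0)=O(\eta)$, and such patterns add only $O(\eta)$ to the loss. Under $\Pr_{t,1/2}$, every possible pattern on $J_i$ has probability at least $(\beta_0/2)^K$. Thus $F^A$ and $\hat F_i$ both have discrepancy $O(\sqrt\eta)$, which is less than $\varepsilon$ for small $c$. Assertions (ii) and (iii) follow as before. ∎

### Theoretical Results for Few Rates

We now ask how much variation of the rate is needed. In the *regulator problem*, all genes are measured and $p<1/2$ is known. For each delayed gene $i$ whose regulators are all delayed, we must return a subset of $J_i$ that contains the source of every edge into $i$ of exposure at least $\varepsilon$. Theorem 1 solves this problem in nearly quadratic time using $K+2$ rates.

For a constant rate, we use greedy growth followed by pruning, as in [15], together with truncated inclusion–exclusion, as in [16].

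**Theorem 3.** *Let $s_t=s\in(0,1/2]$ be constant, and put $\ell=\min\{K+1,\,2\lceil2sK\rceil\}$. The regulator problem can be solved with probability at least $1-\delta$, using $T=O(\log(2n/\delta))$ time points and $O(n^\ell T)$ operations. The constants depend only on $K,s,p$ and $\varepsilon$.*

(Proof) Fix a target $i$ of the stated kind. Expectations refer to the mixture $\nu=T^{-1}\sum_t\Pr_{t,s}$. Let $R(C)=E\operatorname{Var}(F_i\mid x_C)$.

The mean next value of gene $i$ is $\phi=(1-s)r_i+sF_i$. So, for $C\subseteq C'$, the decrease $R(C)-R(C')$ equals the increase of

$$s^{-2}\sum_a\frac{\big(E[\phi\,\mathbf 1\{x_C=a\}]\big)^2}{\nu(x_C=a)}.$$

The probability $\nu(x_C=a)$ is estimated by averaging $\prod_{l\in C}\psi_p(X^*_l(t),a_l)$. Including the factor $\psi_p(X_i^*(t+1),1)$ estimates $E[\phi\,\mathbf 1\{x_C=a\}]$. The map $(y,z)\mapsto y^2/z$, with value $0$ at the origin, is Lipschitz on $0\le y\le z\le1$, and we project the estimates onto this region. For any constant $\tau>0$, the martingale argument of Proposition 3 then estimates all such decreases with $|C'|\le K(1+1/\tau)$ to within $\tau/2$, from $O(\log(2n/\delta))$ time points.

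Start with $C=\emptyset$. While some set $S$ with $|S|<\ell$ gives an estimated decrease greater than $\tau$, add it to $C$. Each addition lowers $R$ by more than $\tau/2$, and $R\le1/4$. We may therefore cap the number of rounds at $1/\tau$, which gives the operation count. At termination,

$$R(C)-R(C\cup S)\le2\tau\qquad\text{whenever }|S|<\ell. \tag{5}$$

Let $B=J_i\setminus C$, let $F^C$ freeze $B$ at rest, and put $g=\mathbf 1\{F_i\ne F^C\}$. Let $z_S$ indicate that all genes of $S$ are active, and put

$$\Pi=\sum_{S\subseteq B,\ |S|<\ell}(-1)^{|S|}z_S .$$

Either $\ell$ is even or $\ell>K$. The Bonferroni inequalities therefore give

$$\mathbf 1\{B\text{ rests}\}-\sum_{S\subseteq B,\,|S|=\ell}z_S\ \le\ \Pi\ \le\ \mathbf 1\{B\text{ rests}\}.$$

Since $g=0$ when $B$ rests, we have $g\Pi\le0$.

Under each $\Pr_{t,s}$, the set $B$ rests with probability at least $(1-s)^K\ge4^{-sK}$. The subtracted sum is empty if $\ell>K$. Otherwise $\ell\ge4sK$, and its mean is at most

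$$\frac{(sK)^\ell}{\ell!}\le\frac12\Big(\frac e4\Big)^\ell\le\frac12\,4^{-\ell/4}\le\frac12\,4^{-sK}.$$

Under each $\Pr_{t,s}$, the coordinates in $B$ are independent of those in $C$. Hence $E[\Pi\mid x_C]\ge4^{-sK}/2$.

For each value of $x_C$, the function $g$ is either $F_i$ or $1-F_i$. So (5) and the Cauchy–Schwarz inequality give $|E\operatorname{Cov}(g,z_S\mid x_C)|\le\sqrt{2\tau}$ for every term of $\Pi$. Therefore

$$\tfrac12\,4^{-sK}Eg\le-E\operatorname{Cov}(g,\Pi\mid x_C)\le2^K\sqrt{2\tau}.$$

Put $\gamma=\varepsilon s^K/2$, and choose $\tau\le\gamma/4$ small enough that $Eg\le\gamma/4$. The rule $F^C$ depends only on $C\cap J_i$. Thus $R(C)\le\gamma/4$, and $R(C\setminus\{j\})\le\gamma/4$ for every $j\notin J_i$.

At a time when $j\to i$ is exposed, any function that ignores $x_j$ has mean squared error at least $s^{K-1}\cdot s(1-s)\ge s^K/2$ under $\Pr_{t,s}$. An edge of exposure at least $\varepsilon$ therefore has $R(C\setminus\{j\})\ge\gamma$, and in particular $j\in C$. It suffices to return those $j\in C$ for which the estimate of $R(C\setminus\{j\})-R(C)$ exceeds $\gamma/2$. ∎

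For the lower bound, recall the *noisy $k$-parity problem*. An unknown set $S\subseteq\{1,\ldots,N\}$ has size $k$. Each example consists of a uniform $z\in\{0,1\}^N$ and the label $\bigoplus_{v\in S}z_v$, flipped with a fixed probability $p\in(0,1/2)$. The task is to find $S$. The sparse noisy parity conjecture states that this takes time $N^{\Omega(k)}$; see [6,10] for background. The following reduction is unconditional.

**Theorem 4.** *Fix $K\ge2$, $p\in(0,1/2)$ and a law $\mu$ supported on $q_1,\ldots,q_m\in(0,1)$. Suppose that*

$$k=\Big\lfloor K\Big/\sum_{l=1}^m\lceil1/q_l\rceil\Big\rfloor\ge1 .$$

*Suppose also that an algorithm reads a series with $T\ge\log n$ and solves the regulator problem for $\varepsilon=1/3$, with probability at least $3/4$, in total time $n^c$. Then noisy $k$-parity can be solved with probability $3/4-o(1)$ in time $N^{c+o(1)}$.*

(Proof) We first build a module whose output is almost a fair bit at every rate. Put $b_l=\lceil1/q_l\rceil$ and

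$$\lambda_l=\frac1{2\big(1-(1-q_l)^{b_l}\big)}\in[1/2,1].$$

Let $L=\lceil\log^2N\rceil$. Delayed genes with constant rule $1$ and rest state $0$ supply independent bits with mean $s_t$. Among $L$ pairs of such bits, the first unequal pair gives a fair bit [17], except with probability $e^{-\Omega(L)}$. Comparing a number made of $L$ fair bits with $\lambda_l$ gives a coin whose mean is within $2^{-L}$ of $\lambda_l$.

Thus a circuit of $L^{O(1)}$ immediate genes of indegree at most two produces $m$ coins. Their joint law is within $N^{-\omega(1)}$ in total variation of independent coins with means $\lambda_1,\ldots,\lambda_m$. Insert copy genes so that the circuit is layered, with all coins in the last layer.

Let coin $l$ enable a block of $b_l$ delayed genes with rest state $0$. The *value* of the module is the exclusive or, over $l$, of the OR of block $l$. With ideal coins and rate $q_l$, the OR of block $l$ is fair and independent of the other blocks. So the value is within $N^{-\omega(1)}$ of fair for every sequence of rates.

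Because the module is layered, its history splits into waves that advance one layer per step. Each wave produces one value, and the waves are independent given the rates. Draw the initial state as if the module had already been running.

Take $N$ modules and one delayed target with rest state $0$. The target's rule is the parity of the values of the modules in $S$. This network has indegree at most $K$ and $n=N^{1+o(1)}$ genes. An edge from a block is exposed whenever that block is enabled. Given the rates, this happens independently at each step with probability at least $1/2-o(1)$. Since $T\to\infty$, all edges into the target have exposure at least $1/3$ with probability $1-o(1)$. A solution of the regulator problem then reveals $S$.

It remains to simulate the data without knowing $S$. Draw the rates. For each $0\le t\le T$, take a fresh parity example $(z,y)$. For each module $v$, use rejection sampling to draw the wave that ends at time $t$, conditioned on its value being $z_v$. Draw the later waves without conditioning, and add measurement errors to all module genes. With probability $s_{t+1}$, record $y$ as the measurement of the target at time $t+1$. Otherwise record a fresh bit with mean $p$.

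The simulated data are within $N(T+1)N^{-\omega(1)}=o(1)$ of the true law in total variation. With probability $1-o(1)$, the simulation takes $TN^{1+o(1)}\le N^{c+o(1)}$ operations. ∎

Under the conjecture, Theorems 3 and 4 show that the best exponent of $n$ at a constant rate $s\le1/2$ is $\Theta(1+sK)$. If there are $m$ rates, all in $[1/2,1)$, then $k=\lfloor K/(2m)\rfloor$. An exponent independent of $K$ then requires $m=\Omega(K)$, which matches the $K+2$ rates of Theorem 1 up to a constant factor.

### Examples

Let genes 1 and 2 be delayed and always enabled, with rest state $0$, and let $F_3=x_1\oplus x_2$. Take $K=2$, $C=\emptyset$ and $b=1$. Then $H(q)=2q(1-q)$ and $L_1(q)=1-q$. At $q=1/2$ these agree, so the regulator is uncorrelated with its target. Their difference $(1-q)(1-2q)$ is positive for smaller $q$, and the score is $\sigma_1=(1-e^{-1})/4$. Rates near $1/2$ suffice to estimate it.

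Next, let an unmeasured gene enable both a measured gene 4 and an unmeasured gene 5, at a fraction $\pi\in(0,1)$ of the steps. Both have rest state $0$. Suppose that $F_6=x_5$. Gene 4 then predicts the next value of gene 6 without regulating it. For $b=1$ we have $H(q)=L_4(q)=\pi q$, so its score is zero. If instead $F_6=x_4$, then $L_4(q)=\pi$ and the score is positive. The score separates the two explanations without measuring the common cause.

### Conclusions

A random delay acts as a brief knockout of one gene, independent of the other genes. Varying the frequency of these knockouts makes it possible to certify regulators one at a time from a single noisy series. The certificates remain valid in the presence of feedback and unmeasured genes. For targets with measured, delayed regulators, the search over sets of $K$ genes becomes unnecessary.

The rate must be redrawn independently of the state and recorded, so pooling experiments run at different constant rates is not covered. For a target with an unmeasured regulator, the main theorem excludes false edges but does not promise to find the true ones. Our constants are large, and we have not tested the method on expression data. The exact exponent between one rate and $K+2$ rates remains open.
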